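# Breaking the square-root bound on the number of linear systems for linear programs and for second-order cone programs with small cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point and smoothing methods solve a program over N second-order cones with O(√N log(1/ε)) linear systems. We prove that the exponent 1/2 is not optimal when the cones are small. If each cone has dimension at most d and a bound on an optimal primal-dual pair is known, there exists a randomized algorithm whose expected number of systems is O((dN)^{1/2−0.00001} log(1/ε)). The case d = 1 is general linear programming. Each system has one right-hand side and an arbitrary positive definite Hessian block, and the constraint matrix is accessed in no other way. The result is an oracle bound in exact arithmetic: the algorithm comes from a minimax argument, and its remaining work is not bounded.

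*Keywords:* second-order cone programming, linear programming, full Newton step, oracle complexity, randomized algorithm

*MSC 2020:* 90C05, 90C25, 90C51, 90C60

## 1. Introduction

We consider the second-order cone programming (SOCP) problem and its dual,

$$\min\{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\}.\tag{1}$$

Here $\mathcal K\subset\mathbb R^n$ is a product of $N$ cones $\{(x_0;\bar x):x_0\ge\|\bar x\|\}$, each of dimension at most $d$. For $d=1$ this is linear programming.

A block of dimension at least two has the eigenvalues $(x_0\pm\|\bar x\|)/\sqrt2$, and a block of dimension one has the eigenvalue $x_0$. With this normalization, $\|x\|^2$ is the sum of the squared eigenvalues. We write $\nu\le2N$ for the number of eigenvalues, $e$ for the Jordan identity, and $x^{-1}$ for the Jordan inverse [1].

Let $L=\ker A$. A *solve* takes a symmetric positive definite matrix $H$ and a vector $g$, and returns the unique pair $(u,v)$ with

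$$Hu+v=g,\qquad u\in L,\quad v\in L^\perp .\tag{2}$$

This is the Newton system $Hu+A^Tw=g$, $Au=0$. We ask how many solves are needed when they are the only access to $A$.

**Assumption 1.1.** We know a vector $p$ with $Ap=b$. We also know $\zeta>0$ such that (1) has a feasible pair $x^*,s^*$ with $\langle x^*,s^*\rangle=0$ and $\zeta e-x^*,\ \zeta e-s^*\in\mathcal K$.

After scaling, $\zeta=1$. An *ε-solution* is a pair $x,s\in\mathcal K$ with

$$\|Ax-b\|\le\varepsilon\|Ae-b\|,\qquad \operatorname{dist}(s-c,L^\perp)\le\varepsilon\operatorname{dist}(e-c,L^\perp),\qquad \langle x,s\rangle\le\varepsilon\nu .$$

Fang, He and Sun [11] proposed a non-interior algorithm that spends one linear system per iteration, reuses its coefficient matrix and takes full steps. They gave no iteration bound. Interior point methods need $O(\sqrt N\log(1/\varepsilon))$ systems [15], [17], [18], and a smoothing Newton method has recently reached the same bound [7].

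For linear programs, Lee and Sidford [14] replace $N$ by the rank of $A$, up to logarithms. This gives no gain when the rank is $n/2$. The exponent $1/3$ is known for special classes, such as sums of norms at fixed accuracy [6] and problems with M-matrices [20]. Lower bounds are known for methods that follow a central path [2], [8]. Bounds for matrix-vector oracles [13], and running times for an explicitly given matrix [21], measure other resources. To our knowledge, no exponent below $1/2$ was known for the number of solves on general linear programs.

The algorithm of this paper has the following properties under Assumption 1.1.

1. It finds an ε-solution with $O((dN)^{1/2-10^{-5}}\log(1/\varepsilon))$ solves in expectation, on every instance. For bounded $d$ this improves the classical exponent.
2. It needs no feasible starting point, strict feasibility or strict complementarity.
3. It places no condition on the rank or the condition number of $A$.
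4. It uses random right-hand sides and dense matrices $H$, and only solves are counted.

The main idea is to predict the next central point instead of following the path to it. The prediction uses long runs of solves with a repeated coefficient matrix. The analysis of these runs rests on one random sample of the projection onto $L$, which is reused by all of them.

Several tools are borrowed. Passing from a Bayesian bound to a worst-case algorithm follows [4]. Reusing a sample by bounding the length of the adaptive choices is a technique of adaptive data analysis [9]. The refinement in Section 4 is an energy argument as in [12]. Path following at a cost equal to the square root of an initial gap appears in [16, Section 5.2].

Section 2 reduces (1) to a prediction problem, and Section 3 states the algorithm. Section 4 constructs approximations of the projections. Section 5 proves the complexity bound, and Section 6 contains final remarks.

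*Notation.* $P$ and $P^\perp$ are the orthogonal projections onto $L$ and $L^\perp$, and $f_a$ are the coordinate vectors. For a matrix $W$, the spectral, Frobenius and nuclear norms are $\|W\|$, $\|W\|_F$ and $\|W\|_*$. The sum of the Euclidean norms of its rows is $\|W\|_{2,1}\ge\|W\|_*$. Its *Gram–Schmidt lengths* are the distances of each column from the span of the preceding ones. Their sum is at most $\|W\|_*$, and their product is $\det(W^TW)^{1/2}$.

Put $k=\sqrt{d\nu}$, so that $n\le k^2$. The symbol $\tilde O$ hides powers of $\log k$, and *negligible* means of probability $k^{-\omega(1)}$.

## 2. Reformulation of the optimality conditions

For $y\in\operatorname{int}\mathcal K$, let $\Lambda_y$ be the quadratic representation of $y^{1/2}$, and put $\|w\|_y=\|\Lambda_y^{-1}w\|$. We use the following standard facts [1], [17].

- $\Lambda_y$ is a symmetric automorphism of $\mathcal K$ with $\Lambda_ye=y$ and $(\Lambda_yx)^{-1}=\Lambda_y^{-1}x^{-1}$. A solve for $\Lambda_y^{-1}L$ costs one solve for $L$.
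- If $\|x-y\|_y=\sigma<1$, then $\|\cdot\|_x$ and $\|\cdot\|_y$ differ by a factor of at most $1/(1-\sigma)$.
- If $p'+L$ and $c'+L^\perp$ meet $\operatorname{int}\mathcal K$, there is a unique $\hat x\in(p'+L)\cap\operatorname{int}\mathcal K$ with $\hat x^{-1}\in c'+L^\perp$. This *center* depends continuously on $(p',c')$.

Define

$$\rho(x,y)=-\langle x-y,\,x^{-1}-y^{-1}\rangle=\langle x,y^{-1}\rangle+\langle y,x^{-1}\rangle-2\nu .$$

If $\lambda_j$ are the eigenvalues of $\Lambda_y^{-1}x$ and $\sigma=\|x-y\|_y$, then $\rho=\sum(\lambda_j-1)^2/\lambda_j\ge\sigma^2/(1+\sigma)$.

The *Newton pair* at $z$ is the pair $x\in p'+L$, $s\in c'+L^\perp$ with $\Lambda_z^{-1}x+\Lambda_zs=2e$. It costs one solve, and

$$\|x-\hat x\|_z\le2\|\hat x-z\|_z^2\qquad\text{if }\|\hat x-z\|_z\le\tfrac12 .\tag{3}$$

Indeed, for $z=e$ the vectors $x-\hat x$ and $s-\hat x^{-1}$ are orthogonal and add up to $2e-\hat x-\hat x^{-1}$.

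**Proposition 2.1** (corrector). *From any $y\in\operatorname{int}\mathcal K$, at most $1+41\sqrt{\rho(y,\hat x)}$ full Newton steps, of two solves each, produce $x\in p'+L$ and $s\in c'+L^\perp$ in $\operatorname{int}\mathcal K$ with $\langle x,s\rangle\le\nu$ and $\|\hat x-x\|_x\le1/50$.*

Proof. Let $x_t$ be the center for the data $(1-t)(y,y^{-1})+t(p',c')$. Then $x_0=y$ and $x_1=\hat x$. We maintain $z$ with $\|x_t-z\|_z\le1/50$, starting from $z=y$.

The Newton pair $(x,s)$ at $z$ is affine in the parameter, so two solves determine it for all parameters. Let $t'>t$ be the first parameter with $\|x-z\|_z=1/16$, or $t'=1$ if there is none. By (3) and continuity, the center stays within $1/12$ of $z$ on $[t,t']$. Hence $\|x_{t'}-x\|_x\le\frac{16}{15}\cdot\frac1{72}<\frac1{50}$, and we replace $(z,t)$ by $(x,t')$. The pair $(x,s)$ is interior, and $\langle x,s\rangle=\nu-\|x-z\|_z^2$ for the old $z$.

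If $t'<1$, the same estimates give $\|x_{t'}-x_t\|_{x_t}\ge1/40$, so $\rho(x_t,x_{t'})\ge41^{-2}$.

Now take any partition of $[0,1]$ into intervals of lengths $\tau_j$. Let $\xi_j,\eta_j$ be the increments of $x_t,x_t^{-1}$, with sums $\xi,\eta$. Then $\xi_j-\tau_j\xi\in L$ and $\eta_j-\tau_j\eta\in L^\perp$. Expanding their inner product, dividing by $\tau_j$ and summing gives

$$\sum_j\frac{-\langle\xi_j,\eta_j\rangle}{\tau_j}=-\langle\xi,\eta\rangle=\rho(y,\hat x).$$

By the Cauchy–Schwarz inequality, $\sum_j(-\langle\xi_j,\eta_j\rangle)^{1/2}\le\sqrt{\rho(y,\hat x)}$. This bounds the number of steps. □

For $0<\mu\le1$, let $x(\mu)$ be the center for $p'=(1-\mu)p+\mu e$ and $c'=((1-\mu)c+\mu e)/\mu$. Put $s(\mu)=\mu x(\mu)^{-1}$. These centers exist by Assumption 1.1, and $x(1)=e$.

**Proposition 2.2.** *If $\|x(\mu)-z\|_z\le1/50$, then $\hat x=\Lambda_z^{-1}x(\mu/2)$ belongs to the compact convex set*

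$$\mathcal C=\{x\in\operatorname{int}\mathcal K:\langle e,x+x^{-1}\rangle\le7\nu\}.$$

Proof. Put $\tilde x=(1-\mu)x^*+\mu e$ and $\tilde s=(1-\mu)s^*+\mu e$. These dominate $x^*$ and $s^*$, and $x(\mu)-\tilde x\perp s(\mu)-\tilde s$. Hence

$$\langle x(\mu),s^*\rangle+\langle x^*,s(\mu)\rangle\le\mu\nu+\langle\tilde x,\tilde s\rangle\le3\mu\nu .$$

So $x'=(x(\mu)+x^*)/2$ and $s'=(s(\mu)+s^*)/2$ satisfy $\langle x',s'\rangle\le\mu\nu$. Since $x(\mu/2)-x'\perp s(\mu/2)-s'$, we obtain

$$\langle x(\mu/2),s(\mu)\rangle+\langle x(\mu),s(\mu/2)\rangle\le3\mu\nu .$$

For $z=x(\mu)$ this gives the bound $6\nu$. Passing to $z$ costs a factor of at most $50/49$. □

**The prediction problem.** An *instance* is a subspace $L$ together with a point $\hat x\in\mathcal C$. Put $X=\hat x/\sqrt\nu$ and $S=\hat x^{-1}/\sqrt\nu$. Every $x\in\mathcal K$ has $\|x\|_1\le\sqrt d\,\langle e,x\rangle$, so

$$X,S\in\mathcal K,\qquad\langle X,S\rangle=1,\qquad\|X\|_1+\|S\|_1\le7k.\tag{4}$$

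A *query* is $(H,g,y,z)$ with $k^{-10}I\preceq H\preceq k^{10}I$. Its answer consists of the solution of (2) and of the two vectors $v\in L^\perp$, $u\in L$ determined by

$$y-X\in L+H^{-1}v,\qquad z-S\in L^\perp+Hu.\tag{5}$$

In the setting of Proposition 2.2 we know $X$ modulo $L$ and $S$ modulo $L^\perp$. A query therefore costs three solves. The task is to find $y\in\mathcal C$ with small $\rho(y,\hat x)$.

## 3. Description of the algorithm

We assume that $k$ exceeds a large absolute constant; otherwise the corrector alone suffices. Set $\ell=\lceil k^{1/800}\rceil$ and

$$\kappa=\ell^{1/33},\quad h=\ell^{-2},\quad\theta=\ell^{-3},\quad r=\ell^{15},\quad q=\lceil k/\ell^{16}\rceil,\quad M=\lfloor k/\ell^{89}\rfloor .$$

**Algorithm 3.1.**

*Step 0.* Set $z:=e$ and $\mu:=1$.

*Step 1.* Scale by $\Lambda_z^{-1}$, and apply the predictor of Lemma 5.5 to the target $x(\mu/2)$.

*Step 2.* Run the corrector from the prediction for at most $1+200\sqrt\nu/\kappa$ steps. If it does not finish, return to Step 1.

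*Step 3.* Let $(x,s)$ be its output in the original coordinates. Set $z:=x$ and $\mu:=\mu/2$. If $\mu\le\varepsilon$, return $(x,\mu s)$. Otherwise go to Step 1.

We first build a predictor for an instance drawn from a known Borel distribution $\pi$. All estimates will be uniform in $\pi$. Queries are grouped into *rounds*, and $\mathcal F_t$ is generated by the queries and answers of the first $t$ rounds. Put

$$X_t=\mathbb E[X\mid\mathcal F_t],\qquad S_t=\mathbb E[S\mid\mathcal F_t],\qquad\gamma_t=\langle X_t,S_t\rangle-1 .$$

Then

$$\mathbb E[\rho(\sqrt\nu X_t,\hat x)\mid\mathcal F_t]=\nu\gamma_t\ge0.\tag{6}$$

We call the event $\gamma_t\le\kappa^{-2}$ a *success*.

For a set $G$ of indices, let $\Pi$ be the coordinate projection onto its complement, and put $H_G=\Pi+k^{-10}(I-\Pi)$. For $Q\in\{P,P^\perp\}$, define a symmetric matrix $Q_G$ by

$$\langle g,Q_Gg\rangle=\min_{w\in\ker Q}\langle g-w,H_G(g-w)\rangle .$$

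A product $Q_Gg$ costs one solve, with the matrix $H_G$ or $H_G^{-1}$. We have

$$0\preceq Q_G\preceq Q,\qquad Q_G=Q_GQ,\qquad\|Q_G(I-\Pi)\|\le k^{-5},\qquad\operatorname{rank}(Q-Q_G)\le|G|.\tag{7}$$

The last property holds because $Q_Gg=Qg$ whenever $Qg$ vanishes on $G$.

Let $\mathcal H_0=\{H:k^{-5}I\preceq H\preceq k^5I\}$. Fix a finite set $\mathcal H\subset\mathcal H_0$ such that each $H'\in\mathcal H_0$ satisfies $H/2\preceq H'\preceq2H$ for some $H\in\mathcal H$.

**Algorithm 3.2** (predictor for $\pi$). Every round starting at a time $t$ includes the query $(I,0,X_t,S_t)$.

*Step 0.* In one round, draw standard Gaussian $n\times q$ matrices $\Gamma_1,\dots,\Gamma_r$ and compute $P\Gamma_i$. These are the *stored blocks*.

*Step 1.* Let $G$ be the set of indices $a$ for which $|X_{\tau,a}|$ or $|S_{\tau,a}|$ has reached $h$ at some time $\tau$ so far. In one round, draw $r$ *fresh blocks* of $\ell^{93}$ standard Gaussian vectors $g$. Compute $Qg$ and $Q_Gg$ for both choices of $Q$.

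*Step 2.* Perform rounds until $\gamma_t\le\kappa^2$.

*Step 3.* Choose $H\in\mathcal H$ by Lemma 5.4, or $H=I$ if that lemma does not apply. Perform a *window* of $M$ rounds, each including the query $(H,0,X_t,S_t)$. Go to Step 1.

The prediction is $\sqrt\nu X_t$ at the first success. In the analysis we let the process continue afterwards. One pass through Steps 1–3 is a *cycle*. Step 0 uses $O(k/\ell)$ queries, and a cycle uses $O(M)$ queries outside Step 2.

## 4. Approximation of the projections

We use two published inequalities.

- *Burkholder* [5]. Let $\Delta_t$ be the differences of a martingale closed by a Hilbert-valued variable $Z$. For $1<p<\infty$, the $L^p$ norm of $(\sum\|\Delta_t\|^2)^{1/2}$ is at most $\max\{p-1,(p-1)^{-1}\}$ times that of $Z$.
- *Hanson–Wright* [19]. Let $\|B\|_F\le1$. The average of $g^TBg$ over $m$ independent standard Gaussian vectors differs from $\operatorname{tr}B$ by more than $\sigma$ with probability at most $2\exp(-\Omega(m\min\{\sigma,\sigma^2\}))$.

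Taking $p=1+1/\log k$ in the first inequality gives

$$\mathbb E\Big(\sum\|\Delta_t\|^2\Big)^{1/2}\le O(\log k)\,(\mathbb E\|Z\|+k^{-10})\qquad\text{if }\|Z\|\le k^{10}.\tag{8}$$

The next lemma replaces the unknown projections by known matrices, up to an error of low rank.

**Lemma 4.1.** *Fix a cycle. The data available after Step 1 determine contractions $T_i^Q$, for $1\le i\le r$ and $Q\in\{P,P^\perp\}$, such that*

$$\operatorname{rank}\big(I-T_i^{P^\perp}-(T_i^{P})^T\big)=O(k\ell^{23}).\tag{9}$$

*Outside a negligible event $\mathcal B$, if $|G|\le200k/h$, then every matrix $W$ with at most $M$ columns and every splitting $\Pi W=W_1+W_2$ satisfy*

$$\frac1r\sum_i\|T_i^Q\Pi W\|_*\le\|QW\|_*+k^{-5}\|W\|_*+2\|W_2\|_*+\tilde O(\sqrt\theta)\|W_1\|_{2,1}.\tag{10}$$

Proof. *(a) Construction.* We define finite *messages* $m_1,\dots,m_r$ inductively. Let $\mathcal G_i$ be generated by $(\Gamma_j,P\Gamma_j,m_j)_{j\le i}$, and let $\mathcal G_0$ be trivial. For both choices of $Q$, put

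$$\hat Q_i=\mathbb E[Q\mid\mathcal G_{i-1}],\qquad T_i=R_i\hat Q_i,\qquad C=Q-Q_G .$$

Here $R_i$ is an orthogonal projection depending on $Q$, and $R_1=I$. The message $m_i$ contains two lists for each $Q$.

For the first list, estimate $\|CT_if_a\|^2=\mathbb E_g\langle T_if_a,Cg\rangle^2$ from the $i$th fresh block. *Flag* $a$ if the estimated norm exceeds $2\theta$. Scan the flagged indices, and *select* $a$ if the projection of $T_if_a$ onto the span of the previously selected columns of $T_i$ has norm at most $\theta/2$. List the selected indices, stopping at $800k\ell^8$ of them. Obtain $R_{i+1}$ by removing the span of the selected columns from the range of $R_i$.

For the second list, estimate $T_i^TQ$ by $T_i^TQ\Gamma_i\Gamma_i^T/q$. Estimate it in the same way from the $i$th fresh block, and clip all entries of both estimates to $[-1,1]$. Put $\eta=\ell^{-46}$. Where the estimates differ by more than $4\eta$, replace the stored entry by the fresh one, rounded to a multiple of $\eta$. List these corrections, stopping at $k$ of them. The corrected matrix $E_i$ is $\mathcal G_i$-measurable.

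The two matrices $\hat Q_i$ add up to $I$, and $\operatorname{rank}(I-R_i)=O(k\ell^{23})$. This proves (9). There are at most $\exp(\tilde O(k\ell^{23}))$ message sequences.

*(b) Accuracy.* The $i$th fresh block is independent of $(L,G,T_i)$. Outside a negligible event, all its norm estimates are correct within a factor of two, and all its entry estimates are correct within $\eta$.

The matrix $T_i$ is a fixed Borel function of $L$, $\Gamma_1,\dots,\Gamma_{i-1}$ and the earlier messages. We take this function to be a contraction for all arguments. For a fixed message sequence, its value is independent of $\Gamma_i$. Consider

$$\Xi=T_i^TQ(\Gamma_i\Gamma_i^T/q-I).$$

Apply the Hanson–Wright inequality to a $\frac12$-net of the matrices with $k$ nonzero entries and unit Frobenius norm. Take a union bound over this net and over all message sequences. Since $q\ell^{40}\ge k\ell^{24}$, outside a negligible event any $k$ entries of $\Xi$ have Euclidean norm at most $\ell^{40}$.

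In particular, all but $k$ entries of $\Xi$ are at most $\ell^{40}/\sqrt k<\eta$ in modulus. So the list of corrections is not cut short, and entrywise

$$|E_i-T_i^TQ|\le\min\{|\Xi|,5\eta\}.$$

Let $\|F\|_\sharp$ be the supremum of $|\operatorname{tr}(FB)|$ over symmetric $B$ with $\|B\|_{2,1}\le1$ and at most $M/\theta$ nonzero rows. Such a $B$ has entrywise $\ell_1$ norm at most $\sqrt{M/\theta}$. Its principal block on the $\ell^{86}$ largest rows has entrywise $\ell_1$ norm at most $\ell^{43}$. The rest has Frobenius norm at most $\sqrt2\,\ell^{-43}$. Therefore

$$\|E_i-T_i^TQ\|_\sharp\le\ell^{40}\sqrt{M/(\theta k)}+5\eta\ell^{43}+\sqrt2\,\ell^{40-43}=O(\theta).$$

The left side is always polynomially bounded in $k$, and $\mathbb E[T_i^TQ\mid\mathcal G_i]=T_i^T\hat Q_{i+1}$. By the inequalities of Jensen and Markov, outside a negligible event,

$$\|T_i^T(Q-\hat Q_{i+1})\|_\sharp=O(\theta).\tag{11}$$

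*(c) Each index is rarely bad.* Put $\delta_{ia}=\|(\hat Q_{i+1}-\hat Q_i)f_a\|$. Call $a$ *bad at $i$* if it is flagged or if $\delta_{ia}>\theta$. Burkholder's inequality with $p=\frac13\log^2k$ shows that, outside a negligible event, $\sum_i\delta_{ia}^2\le\log^4k$ for all $a$.

The Gram–Schmidt residuals $w$ of the selected columns are orthogonal, with $\|w\|\le1$ and $\|Cw\|\ge\theta/2$. By (7), $\|C\|_F^2\le|G|$. So there are at most $4|G|/\theta^2$ of them, and the first list is not cut short either. Consequently, each flagged $a$ satisfies

$$\|R_{i+1}\hat Q_if_a\|^2\le\|T_if_a\|^2-\theta^2/4 .$$

Replacing $\hat Q_i$ by $\hat Q_{i+1}$ increases the left side by at most $2\delta_{ia}$. Summing over $i$, we see that each $a$ is bad at most $\tilde O(\sqrt r/\theta^2)=\tilde O(\sqrt\theta)\,r$ times.

*(d) Proof of (10).* Fix $i$. Form $W_0$ from $W_1$ by keeping its $M/\theta$ largest rows and then deleting the bad ones. By (c), the average of $\|W_1-W_0\|_*$ over $i$ is $\tilde O(\sqrt\theta)\|W_1\|_{2,1}$. Put

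$$U=\big(W_0^T(T_i^TT_i+\theta I)W_0\big)^{1/2},\qquad B=W_0U^{+}W_0^T,$$

where $U^+$ is the pseudoinverse. Both $T_iW_0U^+$ and $\sqrt\theta\,W_0U^+$ are contractions. Hence $\|B\|_{2,1}\le\theta^{-1/2}\|W_1\|_{2,1}$. Since $T_i^TT_i=T_i^T\hat Q_i$,

$$\|T_iW_0\|_*\le\operatorname{tr}U=\operatorname{tr}(T_i^T\hat Q_iB)+\theta\operatorname{tr}B .$$

Now substitute

$$\hat Q_i=(\hat Q_i-\hat Q_{i+1})+(\hat Q_{i+1}-Q)+C+Q_G .$$

Each of the first three terms contributes $O(\theta)\|B\|_{2,1}$. For the second term this is (11). For the first and third, it holds because $\delta_{ia}\le\theta$ and $\|CT_if_a\|\le4\theta$ on the nonzero rows of $B$. The last term contributes at most $\|Q_GW_0\|_*$. Thus

$$\|T_iW_0\|_*\le\|Q_GW_0\|_*+O(\sqrt\theta)\|W_1\|_{2,1}.$$

Finally, $\|Q_G\Pi W\|_*\le\|QW\|_*+k^{-5}\|W\|_*$ by (7). The triangle inequality and averaging over $i$ give (10). □

## 5. Global convergence and complexity

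We first show that the conditional means must keep moving while $\gamma_t$ is large.

**Lemma 5.1.** *Suppose $(H,0,X_\tau,S_\tau)$ is queried at the times $\tau=t_1,\dots,t$. Let $y$ and $z$ lie in the affine hulls of these $X_\tau$ and $S_\tau$, respectively. Then*

$$\gamma_{t+1}\le3\,\|H^{1/2}(y-X_{t+1})\|\,\|H^{-1/2}(z-S_{t+1})\| .$$

Proof. By linearity, (5) holds with vectors $u,v$ that are known at time $t+1$. Orthogonality of $L$ and $L^\perp$ gives

$$\langle y-X,z-S\rangle=\langle y-X,Hu\rangle+\langle H^{-1}v,z-S\rangle,$$

$$\langle v,H^{-1}v\rangle=\langle y-X,v\rangle,\qquad\langle u,Hu\rangle=\langle z-S,u\rangle .$$

Condition on $\mathcal F_{t+1}$, and write $\xi=y-X_{t+1}$ and $\chi=z-S_{t+1}$. The last two identities give $\|H^{-1/2}v\|\le\|H^{1/2}\xi\|$ and $\|H^{1/2}u\|\le\|H^{-1/2}\chi\|$. The first gives

$$\gamma_{t+1}=\langle\xi,\chi\rangle-\langle\xi,Hu\rangle-\langle H^{-1}v,\chi\rangle .$$

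The Cauchy–Schwarz inequality finishes the proof. □

For a window, let $D$ and $D'$ be the $n\times M$ matrices of increments of $X_t$ and $S_t$. Write $\Pi D=D_1+D_2$, where $D_1$ keeps the rows $a\notin G$ for which $|X_{t,a}|\ge h$ at some time of the window, including its endpoints. Split $\Pi D'$ in the same way. The *movement* of the window is

$$Z=\|D_1\|_{2,1}+\|D_1'\|_{2,1}+\frac{\|D_2\|_F^2+\|D_2'\|_F^2}{h}+\sum_t\big(\|P^\perp(X_t-X)\|+\|P(S_t-S)\|\big),$$

where $t$ runs over the starting times of its rounds.

**Lemma 5.2.** *The sum of $Z$ over all windows and the sum $\sum_{t\ge1}\sqrt{\gamma_t}$ both have expectation $O(k\log k)$. With probability at least $0.96$, we always have $|G|\le200k/h$.*

Proof. Let $\bar D$ and $\bar D'$ collect all increments of $X_t$ and $S_t$. By (4) and (8), their $(2,1)$-norms have expectation $O(k\log k)$. We treat the terms involving $X$; those involving $S$ are analogous.

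An index contributes to $D_1$ in at most one window, because afterwards it belongs to $G$. So these terms add up to at most $\|\bar D\|_{2,1}$.

Let $\varphi(x)=x^2$ for $|x|\le h$, and $\varphi(x)=2h|x|-h^2$ otherwise. The Bregman divergence of $\varphi$ is nonnegative, and on $[-h,h]$ it equals the squared difference. Summing it along each coordinate martingale gives

$$\mathbb E\sum\|D_2\|_F^2\le\sum_a\mathbb E\varphi(X_a)\le14hk .$$

Put $w_t=P^\perp(X_t-X)$. Both $w_t$ and $\langle w_t,X\rangle=\langle w_t,X_t\rangle-\|w_t\|^2$ are known at time $t+1$. Hence $w_t\perp X_\tau-X$ for $\tau>t$. The vectors $w_t$ are therefore orthogonal, and $\|w_t\|^2=-\langle w_t,X_{t+1}-X_t\rangle$. It follows that $\sum\|w_t\|\le\|\bar D\|_*$.

By Lemma 5.1 with $H=I$, the number $\sqrt{\gamma_{t+1}}$ is at most the sum of the corresponding Gram–Schmidt lengths of $\bar D$ and $\bar D'$. This proves the second bound. Finally, Doob's maximal inequality bounds the expected final size of $G$ by $7k/h$. □

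Call the history at the start of a window *regular* if $|G|\le200k/h$ and the conditional probability of $\mathcal B$ is at most $k^{-20}$. In the next two lemmas we condition on such a history. The matrices $T_i=T_i^{P^\perp}$ and $T_i'=T_i^P$ are then fixed, and they do not depend on the choice of $H$. Put $\alpha=\kappa\log^2k$ and $\beta=\ell^{89}\log^3k$.

**Lemma 5.3.** *Suppose the window with matrix $H$ has $\mathbb EZ\le M\kappa$. Then there is a random orthogonal projection $V$ of $\mathbb R^M$, with $\mathbb E\operatorname{rank}(I-V)=O(M/\log^2k)$, such that $\Phi=DV$ satisfies*

$$\|\Pi\Phi\|\le\alpha,\qquad\|\Phi\|\le\beta,\qquad\frac1r\sum_i\mathbb E\|T_i\Pi\Phi\|_F^2=\tilde O(\kappa^2M\ell^{-1/4}).$$

*The same holds for some $\Phi'=D'V'$, with $T_i'$ in place of $T_i$.*

Proof. We have $\mathbb E\|\Pi D\|_*\le M\kappa+M\sqrt{h\kappa}\le2M\kappa$. By (8), $\mathbb E\|D\|_*=O(k\log k)$. Let $V$ remove the right singular vectors of $\Pi D$ with singular value above $\alpha$, and those of $D$ with singular value above $\beta$. This gives the rank bound and the two norm bounds.

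Divide the window into $J$ consecutive groups of $\ell$ rounds, leaving out at most $2\ell$ rounds at the ends. Let $W$ be the matrix of group sums of $D$. Its columns are mapped by $P^\perp$ to differences of the vectors $P^\perp(X_t-X)$. By averaging, we can choose the offset of the groups so that $\mathbb E\|P^\perp W\|_*\le2M\kappa/\ell$.

The group sums $W_1,W_2$ of $D_1,D_2$ satisfy $\|W_1\|_{2,1}\le\sqrt\ell\,\|D_1\|_{2,1}$ and $\|W_2\|_*\le\sqrt M\|D_2\|_F$. From now on, let $\mathbb E$ include averaging over $i$. Then (10) gives

$$\mathbb E\|T_i\Pi W\|_*=\tilde O(J\kappa).\tag{12}$$

The event $\mathcal B$ contributes less than one to this expectation.

Let $Y$ have the columns $Y_t=T_i\Pi(X_{t+1}-X_t)$ for the grouped rounds, and let $y_j$ be their group sums. Put

$$F_j=\Big(I+\alpha^{-2}\sum_{t\text{ before group }j}Y_tY_t^T\Big)^{-1/2},\qquad\lambda=\ell\alpha^2 .$$

Stack the matrix $(y_1,\dots,y_J)$ on top of $\sqrt\lambda\,I$. The square of its $j$th Gram–Schmidt length is

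$$\lambda+\lambda\Big\langle y_j,\Big(\lambda I+\sum_{j'<j}y_{j'}y_{j'}^T\Big)^{-1}y_j\Big\rangle\ \ge\ \lambda+\|F_jy_j\|^2 .$$

Consequently,

$$\sum_j\Big(\sqrt{\lambda+\|F_jy_j\|^2}-\sqrt\lambda\Big)\le\|T_i\Pi W\|_* .$$

Together with (12) and Jensen's inequality, this gives $\sum_j\mathbb E\|F_jy_j\|=\tilde O(J\kappa\ell^{1/4})$.

Within group $j$, the vectors $F_jY_t$ are martingale differences with sum $F_jy_j$. We use the determinant update formula, the inequality $\log(1+x^2)\le x$ for $x\ge0$, and (8):

$$\mathbb E\log\det(I+\alpha^{-2}YY^T)\le\frac{\sqrt\ell}{\alpha}\sum_j\mathbb E\Big(\sum_{t\text{ in group }j}\|F_jY_t\|^2\Big)^{1/2}=\tilde O(M\ell^{-1/4}).$$

The singular values of $T_i\Pi\Phi$ are at most $\alpha$. Apart from $2\ell$ of them, they are dominated by those of $Y$. Since $\min\{\sigma^2,\alpha^2\}\le2\alpha^2\log(1+\sigma^2/\alpha^2)$, the claim follows. □

**Lemma 5.4.** *At a regular history, some $H\in\mathcal H$ satisfies*

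$$2\,\mathbb P(\text{success in the window})+\frac{\mathbb EZ}{M\kappa}\ge1 .$$

Proof. Suppose not. Then Lemma 5.3 applies to every $H\in\mathcal H$, and each window fails with probability at least $1/2$.

*A lower bound.* On failure, Lemma 5.1 bounds the products of the Gram–Schmidt lengths of $H^{1/2}D$ and $H^{-1/2}D'$ from below. Hence their $2M$ singular values have geometric mean at least $(3\kappa^2)^{-1/2}$. Each singular value is at most $k^5$. So at least $M/(10\log k)$ of them are at least $(6\kappa^2)^{-1/2}$.

With probability $1-o(1)$, multiplication by $V$ and $V'$ reduces this count by at most one half. Therefore

$$\mathbb E\big(\|H^{1/2}\Phi\|_F^2+\|H^{-1/2}\Phi'\|_F^2\big)=\Omega\big(M/(\kappa^2\log k)\big).$$

For the window run with $H$, consider the payoff $\mathbb E(\operatorname{tr}H'\Phi\Phi^T+\operatorname{tr}H'^{-1}\Phi'\Phi'^T)$. It is convex in $H'\in\mathcal H_0$. For each $H'$, a nearby $H\in\mathcal H$ makes it at least half of the above bound. By the minimax theorem [10], one distribution on $\mathcal H$ does so for all $H'$.

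Draw $H$ from this distribution, and put $\Sigma=\mathbb E\Phi\Phi^T$ and $\Sigma'=\mathbb E\Phi'\Phi'^T$. Let $H'$ be the positive definite solution of

$$H'(\Sigma+k^{-7}I)H'=\Sigma'+k^{-7}I .$$

It lies in $\mathcal H_0$, since $\|\Sigma\|,\|\Sigma'\|\le\beta^2\le k$. Its payoff is at most $2\|\Sigma'^{1/2}\Sigma^{1/2}\|_*+1$. Writing $\Theta=\Sigma'^{1/2}\Sigma^{1/2}$, we obtain

$$\|\Theta\|_*=\Omega\big(M/(\kappa^2\log k)\big).\tag{13}$$

*An upper bound.* Take two independent continuations of the history, each with its own instance and its own $H$. Take $X,D,\Phi$ from the first and $S,D',\Phi'$ from the second. Self-duality of $\mathcal K$ gives $\langle X,S\rangle\ge0$. By Step 2 of Algorithm 3.2, its mean is at most $1+\kappa^2$.

Apply (8) to $D'^TX$ with the second continuation fixed, and then to $\langle X,S\rangle$ with $X$ fixed. This gives $\mathbb E\|D'^TD\|_F=\tilde O(\kappa^2)$. Moreover, $\|\Phi'^T\Phi\|_F$ is bounded both by $\|D'^TD\|_F$ and by $\beta^2\sqrt M$. Hence

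$$\|\Theta\|_F^2=\mathbb E\|\Phi'^T\Phi\|_F^2=\tilde O(\kappa^2\beta^2\sqrt M).$$

By (9), the identity differs from $\Pi(T_i+T_i'^T)\Pi$ by a matrix of rank $O(k\ell^{23})$. For a suitable $i$, Lemma 5.3 gives

$$\|\Sigma'^{1/2}\Pi(T_i+T_i'^T)\Pi\Sigma^{1/2}\|_*\le\alpha\sqrt M\,\big(\|T_i\Pi\Sigma^{1/2}\|_F+\|T_i'\Pi\Sigma'^{1/2}\|_F\big)=\tilde O(\kappa^2M\ell^{-1/8}).$$

This bounds the sum of all but the $O(k\ell^{23})$ largest singular values of $\Theta$. We bound the largest ones through $\|\Theta\|_F$, and obtain

$$\|\Theta\|_*=\tilde O\big(k^{3/4}\ell^{101}+M\kappa^{-17/8}\big).$$

Since $k^{1/4}=\Omega(\ell^{200})$, both terms are $o(M/(\kappa^2\log k))$. This contradicts (13). □

**Lemma 5.5.** *There is a randomized predictor that makes $\tilde O(k/\kappa)$ queries and, on every instance, returns $y\in\mathcal C$ with $\rho(y,\hat x)<20\nu/\kappa^2$ with probability at least $1/2$.*

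Proof. Fix $\pi$ and run Algorithm 3.2. Sum Lemma 5.4 over the windows that begin at a regular history before the first success. By Lemma 5.2, their expected number is at most $2+O(k\log k/(M\kappa))$. The expected total number of rounds in Step 2 is $O(k\log k/\kappa)$.

With probability at least $0.96-o(1)$, the first $k$ windows all begin at regular histories. By Markov's inequality, a success occurs within a fixed number $\tilde O(k/\kappa)$ of queries with probability at least $0.9$. By (6), the prediction has the required accuracy with probability at least $0.85$. Fixing the Gaussian vectors suitably gives a deterministic Borel strategy with this property.

Queries and predictions range over closed convex sets. Apply Lusin's theorem to each of the finitely many decision functions of the strategy. Extend by Tietze's theorem, and project onto the relevant convex set. We obtain a *continuous* strategy that is accurate with $\pi$-probability at least $3/4$.

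The space of instances is compact, and answers depend continuously on instances and queries. A continuous strategy is therefore accurate on an open set. The probability of this set is an affine, lower semicontinuous function of $\pi$ in the weak topology.

Fan's minimax theorem [10] applies to a function that is convex and lower semicontinuous on a compact convex set in one variable and concave in the other. We apply it to distributions $\pi$ and finite mixtures of continuous strategies. It yields a mixture that is accurate with probability at least $1/2$ for every $\pi$, and hence for every instance. □

We can now prove the main result.

**Theorem 5.1.** *Let $\mathcal K$ be a product of $N$ second-order cones of dimension at most $d$. Suppose Assumption 1.1 holds and $0<\varepsilon\le1/2$. Then Algorithm 3.1 stops almost surely with an ε-solution, and its expected number of solves (2) is*

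$$O\big((dN)^{1/2-10^{-5}}\log(1/\varepsilon)\big),$$

*with an absolute constant. For a linear program in $n$ variables, the bound is $O(n^{0.49999}\log(1/\varepsilon))$.*

Proof. By Proposition 2.2, each call in Step 1 is an instance of the prediction problem. By Lemma 5.5 and Proposition 2.1, Step 2 finishes with probability at least $1/2$. Halving $\mu$ therefore takes an expected number of solves

$$\tilde O(k/\kappa)=\tilde O\big((d\nu)^{1/2-1/52800}\big).$$

There are $\lceil\log_2(1/\varepsilon)\rceil$ halvings. The returned pair $(x,s)$ lies in $\mathcal K\times\mathcal K$ and satisfies

$$Ax-b=\mu(Ae-b),\qquad s-c\in\mu(e-c)+L^\perp,\qquad\langle x,s\rangle\le\mu\nu,$$

with $\mu\le\varepsilon$. □

## 6. Final remarks

Theorem 5.1 rules out a lower bound of order $n^{1/2-o(1)}$ on the number of systems (2) needed by randomized algorithms for linear programming. The same holds for cones of dimension three, to which every SOCP can be reduced by adding variables and cones [3]. For a few large cones, the classical bound in terms of $N$ remains better.

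We have not optimized the exponent, and we claim no improvement in running time. It remains open whether a polynomial saving is possible with block-diagonal matrices $H$, with polynomial work between solves, or with a bound independent of the dimensions of the cones.
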